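\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\mathbb{H}^d}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snorm}[1]{\|#1\|_{\mathrm{op}}}

\title{A short proof that the Average Gradient Outer Product\\ of kernel regression recovers the central subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Davis, Drusvyatskiy and Fazel analyzed kernel ridge regression (KRR) on $n=d^{p+\delta}$ samples from the Boolean hypercube. For a multi-index polynomial with a sufficiently incoherent central subspace, they proved that the Average Gradient Outer Product (AGOP) of the predictor approximates the population AGOP of the degree-$\le p$ part of the target. We prove this theorem in about three pages, starting from textbook inequalities. The proof needs no series expansion of the inverse kernel matrix and no moment combinatorics. It also gives a stronger statement: the bound holds in the nuclear norm, for every target function, with no dependence on coherence. As a consequence, the central subspace is recovered whenever its coherence is $o(d)$.
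\end{abstract}

\section{Introduction}

The gradients of a fitted predictor can indicate which directions of the input matter. The standard setting for making this precise is the multi-index model
\begin{equation}\label{eq:model}
y=f^*(x)+\text{noise},\qquad f^*(x)=h(Ux),
\end{equation}
in which the orthonormal rows of $U\in\R^{r\times d}$ span an unknown \emph{central subspace}. One fits a KRR predictor $\hat f$ on inputs $x^{(1)},\dots,x^{(n)}$ and estimates this subspace by the leading eigenvectors of
\begin{equation}\label{eq:agop}
\widehat M:=\frac1n\sum_{i=1}^n\nabla\hat f(x^{(i)})\,\nabla\hat f(x^{(i)})^\top .
\end{equation}
Zhu, Davis, Drusvyatskiy and Fazel~\cite{source} justified this procedure for hypercube data with $n=d^{p+\delta}$ and $\delta\in(0,1)$. Their main theorem states that $\widehat M$ is close in operator norm to the population AGOP of the truncation $f^*_{\le p}$. The subspace can therefore be found well before $f^*$ itself is learned.

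The proof in~\cite{source} estimates each entry of $\widehat M$ in a basis adapted to $U$. Passing from entries to the operator norm can cost a factor of $d$, so the entries must be known very accurately. That accuracy comes from two nested Neumann series, whose terms are bounded by a combinatorial analysis of products of random Fourier--Walsh matrices. A comparison with Gaussian space is then used to assemble the entries, and this is where coherence enters.

\paragraph{Comparing gradients directly.}
We instead compare the $n\times d$ matrix of fitted gradients with that of $f^*_{\le p}$, in the Frobenius norm. Only two facts about the KRR dual vector $\beta$ are needed: a crude bound on $\norm{\beta}_2$, and an estimate of the low-degree coefficients of the predictor. The second follows on multiplying the KRR equations by the low-degree feature matrix; see~\eqref{eq:key}. In that identity the remaining occurrence of $\beta$ is multiplied by a matrix of small norm, so the dependence of $\beta$ on the data never has to be analyzed.

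\paragraph{Contributions.}
Our main contribution is a short proof of a strengthened form of~\cite[Theorem~2]{source}, stated below as Theorem~\ref{thm:main}. Appendices~\ref{app:prelim} and~\ref{app:main} contain the whole argument, including the approximation of the kernel matrix. No lemma from~\cite{source} or its companion papers is used. Separately, we prove the hypercube-to-Gaussian comparison by generating functions (Lemma~\ref{lem:gauss}), and we deduce subspace recovery under a weaker coherence condition (Corollary~\ref{cor:subspace}).

\subsection{Notation}

\paragraph{Linear algebra and the hypercube.}
The operator, Frobenius and nuclear norms are $\snorm{\cdot}\le\norm{\cdot}_F\le\norm{\cdot}_*$, and $\odot$ is the entrywise product. The cube $\cube=\{-1,1\}^d$ carries the uniform measure $\tau_d$, to which the norms $\norm{\cdot}_{L_q}$ refer. For $z\in\cube$ put $\bar z:=\frac1d\sum_jz_j$. We identify a function $F$ on $\cube$ with its multilinear Fourier--Walsh expansion
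\[
F=\sum_{S\subseteq[d]}c_S(F)\,\phi_S,\qquad \phi_S(x):=\prod_{j\in S}x_j .
\]
The parts with $|S|=q$ and $|S|\le p$ are $F_q$ and $F_{\le p}$. For a function $\varphi$ of one variable, $T_p\varphi$ is its Taylor polynomial of degree $p$ at $0$.

\paragraph{Asymptotic notation.}
Throughout, $d\to\infty$ while $p$, $\delta$ and the kernel profile stay fixed. The target and the noise may vary with $d$, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on them. We write $Z_d=\OP(t_d)$ if $\limsup_d\mathbb P(|Z_d|>Ct_d)\to0$ as $C\to\infty$. ``With high probability'' means with probability tending to one.

\section{Related work}

\paragraph{Gradient outer products and feature learning.}
Outer products of estimated gradients are a classical tool for dimension reduction~\cite{hristache,xia}, and they drive the updates of Recursive Feature Machines~\cite{rfm}. For KRR on the hypercube, the diagonal of $\widehat M$ was analyzed in~\cite{irkm} and the full matrix in~\cite{source}, the latter with moment bounds adapted from~\cite{walsh}. We know of no other proof of the theorem of~\cite{source}. We keep the starting point of that paper, which is to express the gradients through the kernel with profile $g'$, split off its low-degree part, and collect Fourier--Walsh coefficients. Our argument differs in how the resulting terms are estimated.

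\paragraph{High-dimensional KRR.}
An inner-product kernel matrix is close to a low-degree part plus a multiple of the identity. This observation is due to El~Karoui~\cite{elkaroui} for $n\asymp d$, and to Ghorbani, Mei, Misiakiewicz and Montanari~\cite{gmmm,mmm} in polynomial regimes, where it shows that KRR learns $f^*_{\le p}$. Lemma~\ref{lem:split} and Step~1 of our proof are versions of these known facts. Our proof of the lemma treats all degrees above $p$ at once.

\paragraph{Norms of random kernel matrices.}
Lemma~\ref{lem:rudelson} is Rudelson's inequality~\cite{rudelson}, with its usual proof. The idea of combining it with decoupling to bound the off-diagonal part of a Gram matrix is taken from Vershynin~\cite[Theorem~5.62]{vershynin}. Kaushik, Romberg and Muthukumar~\cite{krm} showed that decoupling can replace the moment method for kernel matrices; see also~\cite{mao}. Lemma~\ref{lem:offdiag} is a variant of these bounds for the cube.

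\section{Main Results}

\subsection{Model and low-degree population targets}

Fix an integer $p\ge0$. For a target $f^*\colon\cube\to\R$, the population matrix of interest is
\[
M_{\le p}:=\E_{x\sim\tau_d}\big[\nabla f^*_{\le p}(x)\,\nabla f^*_{\le p}(x)^\top\big].
\]
The multi-index structure is needed only to relate $M_{\le p}$ to $U$. Under~\eqref{eq:model}, let $\gamma_r$ be the standard Gaussian measure on $\R^r$, and let $h_q$ and $h_{\le p}$ be the Hermite components of $h$. The latent gradient covariance and the coherence are
\[
\Sigma_p:=\E_{\gamma_r}\big[\nabla h_{\le p}\,\nabla h_{\le p}^\top\big],
\qquad
\mu(U):=\frac dr\max_{j\in[d]}\norm{U_{:,j}}_2^2 .
\]
The following counterpart of~\cite[Lemma~1]{source} is proved in Appendix~\ref{app:gauss}. It plays no role in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Hypercube-to-Gaussian comparison]\label{lem:gauss}
Let $f^*(x)=h(Ux)$ on $\cube$, where $UU^\top=I_r$ and $h$ is a polynomial of degree at most $\ell$. Then
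\[
\norm{M_{\le p}-U^\top\Sigma_pU}_F+\Big|\norm{f^*}_{L_2}^2-\norm{h}_{L_2(\gamma_r)}^2\Big|
\le C_{r,\ell}\,\frac{\mu(U)}{d}\,\norm{h}_{L_2(\gamma_r)}^2 .
\]
\end{lemma}

\paragraph{Learning setup.}
The rows $x^{(1)},\dots,x^{(n)}$ of $X\in\R^{n\times d}$ are independent samples from $\tau_d$. The labels are $y_i=f^*(x^{(i)})+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d., independent of $X$, centered, and of variance $\sigma^2$. Given a profile $g\colon\R\to\R$ and a ridge parameter $0\le\lambda=O(1)$, set
\[
K:=g(XX^\top/d),\qquad
\beta:=(K+\lambda I)^{-1}y,\qquad
\hat f(x):=\sum_{i=1}^n\beta_i\,g\big(\langle x,x^{(i)}\rangle/d\big),
\]
with $g$ applied entrywise. The gradients in~\eqref{eq:agop} are the Euclidean gradients of this function on $\R^d$.

\begin{assumption}[Regularity]\label{ass:reg}
The profile $g$ is $C^{p+2}$ near $0$ and differentiable at $1$, and $g^{(k)}(0)>0$ for $0\le k\le p$.
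\end{assumption}

\begin{assumption}[Effective ridge]\label{ass:ridge}
With $\rho:=\lambda+g(1)-T_pg(1)$, one of the following holds:
\begin{itemize}
\item[\rm(a)] $|\rho|$ is bounded away from zero;
\item[\rm(b)] $\lambda>0$, and $g-T_pg$ vanishes near $0$ and has zero value and derivative at $1$.
\end{itemize}
\end{assumption}

Case (a) is the main one, and it allows $\lambda=0$. Case (b) covers polynomial kernels of degree $p$ with an arbitrarily small ridge.

\subsection{Empirical AGOP approximation and subspace recovery}

\begin{theorem}[AGOP approximation]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ridge} hold, let $n\asymp d^{p+\delta}$ with $\delta\in(0,1)$, and put
\[
\eta_d:=\big(d^{-\delta/2}+d^{-(1-\delta)/2}\big)\sqrt{\log d}.
\]
Then $\widehat M$ is well defined with high probability, and for every target $f^*\colon\cube\to\R$,
\begin{align}
\frac1n\sum_{i=1}^n\norm{\nabla\hat f(x^{(i)})-\nabla f^*_{\le p}(x^{(i)})}_2^2
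&=\OP\big(\eta_d^2\,(\norm{f^*}_{L_2}^2+\sigma^2)\big),\label{eq:grad}\\
\norm{\widehat M-M_{\le p}}_*
&=\OP\big(\eta_d\,(\norm{f^*}_{L_2}^2+\sigma^2)\big).\label{eq:main}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, \cite[Theorem~2]{source} treats multi-index polynomials and Gaussian noise. It gives~\eqref{eq:main} in the operator norm, with $\eta_d$ replaced by
\[
R_d(U)=d^{\epsilon}\Big(d^{-\frac\delta2}+d^{-\frac{1-\delta}2}+\mu(U)^{\frac12}d^{-\frac{1+\delta}4}+\mu(U)\,d^{-\frac{2+\delta}4}+\mu(U)^2d^{-\frac{2+\delta}2}\Big).
\]
We have $\eta_d=o(R_d(U))$ for every $\epsilon>0$ and every $U$.

The hypotheses on the profile in~\cite{source} are that $g$ is analytic near $0$ with nonnegative Taylor coefficients, positive up to order $p$, that $g'$ is Lipschitz near $1$, and that
\begin{equation}\label{eq:their}
\lambda+\sum_{k>p}g^{(k)}(0)>0 .
\end{equation}
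They contain Assumption~\ref{ass:reg}. The next proposition, proved in Appendix~\ref{app:psd}, shows that they also give Assumption~\ref{ass:ridge} whenever $g$ defines a kernel in the usual positive semidefinite sense. Thus Theorem~\ref{thm:main} implies~\cite[Theorem~2]{source}.

\begin{proposition}[Comparison of hypotheses]\label{prop:psd}
Suppose that $g(\langle x,x'\rangle/d)$ is positive semidefinite on $\cube$ for every $d$. Then Assumption~\ref{ass:reg} and~\eqref{eq:their} imply Assumption~\ref{ass:ridge}.
\end{proposition}

Theorem~\ref{thm:main} also covers indefinite profiles, as long as $\rho$ stays away from zero. Some such restriction is implicit in~\cite{source}, whose proof divides by our $\rho$, and it cannot be omitted. Indeed, take $p=\lambda=1$, with $g(t)=1+t$ near $0$ and $g(t)=1$ near $1$. With high probability $K+\lambda I=\mathbf 1\mathbf 1^\top+XX^\top/d$, which is singular, so $\hat f$ is undefined.

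Subspace recovery follows from Lemma~\ref{lem:gauss} and Theorem~\ref{thm:main}; see Appendix~\ref{app:subspace}. Let the rows of $U_\perp$ complete those of $U$ to an orthonormal basis, and write $\sin_\Theta(\widehat U,U):=\widehat UU_\perp^\top$.

\begin{corollary}[Subspace recovery]\label{cor:subspace}
Under the hypotheses of Lemma~\ref{lem:gauss} and Theorem~\ref{thm:main}, let $r$ and $\ell$ be fixed, and suppose that $\lambda_{\min}(\Sigma_p)\ge\kappa>0$ and $\mu(U)=o(d)$. If the rows of $\widehat U$ are an orthonormal basis of a top-$r$ eigenspace of $\widehat M$, then
\[
\snorm{\sin_\Theta(\widehat U,U)}
=\OP\Big(\kappa^{-1}\Big(\eta_d+\frac{\mu(U)}d\Big)\big(\norm{f^*}_{L_2}^2+\sigma^2\big)\Big).
\]
\end{corollary}

This contains~\cite[Corollary~4]{source}, which requires $\mu(U)=O(d^{1/2+\delta/4-\gamma})$ for some $\gamma>0$. Recovery can fail when $\mu(U)\asymp d$. For example, let $p=1$ and $h(Ux)=(x_1+2x_2)^3$, so that $\Sigma_1>0$. On the cube $f^*=13x_1+14x_2$, so by Theorem~\ref{thm:main} the leading eigenvector of $\widehat M$ aligns with $(13,14,0,\dots,0)$, which is not parallel to $U$.

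\section{Conclusion}

The AGOP approximation of~\cite{source} follows from a simpler fact: at the training points, the gradients of the KRR predictor are close in mean square to those of $f^*_{\le p}$. This holds for every target, and coherence matters only in passing from $M_{\le p}$ to the central subspace. The entrywise expansion in the appendix of~\cite{source} also isolates a term of order $d^{2\delta-2}$ coming from $f^*_{p+1}$. The main theorem does not need that refinement, and we do not reprove it.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

We use three standard inequalities. Hoeffding's inequality gives $\mathbb P(|\bar z|\ge t)\le2e^{-dt^2/2}$ for $z\sim\tau_d$. Hypercontractivity~\cite[Theorem~9.21]{odonnell} states that a function $F$ of degree at most $k$ on $\cube$ satisfies
\begin{equation}\label{eq:hyper}
\norm{F}_{L_q}\le(q-1)^{k/2}\norm{F}_{L_2},\qquad q\ge2 .
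\end{equation}
The matrix Khintchine inequality~\cite[Theorem~4.1.1]{tropp} states that fixed symmetric $N\times N$ matrices $A_i$ and independent uniform signs $s_i$ satisfy
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_is_iA_i\Big\|_{\mathrm{op}}\le\sqrt{2\log(2N)}\;\Big\|\sum_iA_i^2\Big\|_{\mathrm{op}}^{1/2}.
\end{equation}

\subsection{Isometric properties of Fourier--Walsh matrices}

\begin{lemma}[Rudelson's inequality]\label{lem:rudelson}
Let $V=\sum_iv_iv_i^\top$, where the $v_i$ are at most $n$ independent bounded random vectors of any common dimension. Put $L:=\log(2n)\,\E\max_i\norm{v_i}_2^2$. Then
\[
\E\snorm{V-\E V}\lesssim\sqrt{L\snorm{\E V}}+L,
\qquad\text{and hence}\qquad
\E\snorm{V}\lesssim\snorm{\E V}+L .
\]
\end{lemma}

\begin{proof}
Let $e:=\E\snorm{V-\E V}$. Symmetrization gives $e\le2\,\E\snorm{\sum_is_iv_iv_i^\top}$. Condition on the $v_i$ and apply~\eqref{eq:khintchine} in their span, which has dimension at most $n$. Since $\sum_i(v_iv_i^\top)^2\preceq\max_i\norm{v_i}_2^2\,V$, the Cauchy--Schwarz inequality yields $e^2\le8L\,\E\snorm{V}\le8L(\snorm{\E V}+e)$. Solving for $e$ proves the claim.
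\end{proof}

From now on $n\asymp d^{p+\delta}$. Let $\Phi$ and $\Psi$ be the matrices with entries $\phi_S(x^{(i)})$, with rows indexed by $i\in[n]$ and columns indexed by $|S|\le p$ and $|S|=p+1$, respectively. Their rows are independent, have identity second moment, and have squared norms $O(d^p)$ and $O(d^{p+1})$. Lemma~\ref{lem:rudelson} and Markov's inequality therefore give
\begin{equation}\label{eq:iso}
\snorm{\Phi^\top\Phi/n-I}=\OP(\eta_d),\qquad
\snorm{\Phi}^2=\OP(n),\qquad
\snorm{\Psi}^2=\OP(d^{p+1}\log d).
\end{equation}

\subsection{Approximating kernels by low-degree polynomials}

\begin{lemma}[Off-diagonal bound]\label{lem:offdiag}
For $F\colon\cube\to\R$, let $A\in\R^{n\times n}$ have zero diagonal and entries $A_{i,l}=F(x^{(i)}\odot x^{(l)})$ for $i\ne l$. Then
\[
\E\snorm{A}\lesssim n\max_S|c_S(F)|+\sqrt{n\log(2n)}\,\norm{F}_{L_4}.
\]
\end{lemma}

\begin{proof}
Let $P_I$ be the coordinate projection onto $I\subseteq[n]$. The average of $P_IAP_{I^c}$ over all subsets $I$ is $A/4$. It thus suffices to bound $\E\snorm{A_{I,I^c}}^2$ for a fixed $I$.

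Conditionally on $(x^{(l)})_{l\notin I}$, the rows $v_i$ of $A_{I,I^c}$ are i.i.d. By Parseval's identity, their second-moment matrix is the Gram matrix of the vectors
\[
w_l:=\big(c_S(F)\,\phi_S(x^{(l)})\big)_{S\subseteq[d]},\qquad l\notin I,
\]
so its norm is $\snorm{\sum_lw_lw_l^\top}$. The $w_l$ are independent, with $\norm{w_l}_2=\norm{F}_{L_2}$ and $\E w_lw_l^\top=\Diag(c_S(F)^2)$. Applying Lemma~\ref{lem:rudelson} conditionally to the $v_i$, and then to the $w_l$, we obtain
\[
\E\snorm{A_{I,I^c}}^2
\lesssim n\Big(n\max_Sc_S(F)^2+\log(2n)\norm{F}_{L_2}^2\Big)+\log(2n)\,\E\max_i\norm{v_i}_2^2 .
\]
For fixed $i\in I$, the points $x^{(i)}\odot x^{(l)}$ with $l\notin I$ are independent and uniform. Hence $Z_i:=\norm{v_i}_2^2$ has mean at most $n\norm{F}_{L_2}^2$ and variance at most $n\norm{F}_{L_4}^4$. It remains to note that
\[
\E\max_iZ_i\le\max_i\E Z_i+\Big(\sum_i\operatorname{Var}Z_i\Big)^{1/2}\le2n\norm{F}_{L_4}^2 .\qedhere
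\]
\end{proof}

For a profile $\varphi$, the Fourier--Walsh coefficient of $z\mapsto\varphi(\bar z)$ at $S$ depends only on $k=|S|$. Denote it by $a_k(\varphi)$, and put $D_\varphi:=\Diag\big((a_{|S|}(\varphi))_{|S|\le p}\big)$.

\begin{lemma}[Kernel approximation]\label{lem:split}
Fix $\varphi\in C^{p+1}([-1,1])$. Then
\begin{gather}
d^ka_k(\varphi)=\varphi^{(k)}(0)+O(d^{-1/2})\qquad\text{for }0\le k\le p,\label{eq:coef}\\
\big\|\varphi(XX^\top/d)-\Phi D_\varphi\Phi^\top-\big(\varphi(1)-T_p\varphi(1)\big)I\big\|_{\mathrm{op}}=\OP(\eta_d).\label{eq:split}
\end{gather}
\end{lemma}

\begin{proof}
A uniform sign $s$ and a uniform $u\in[-1,1]$ satisfy $\E[s\,\psi(s)]=\E\,\psi'(u)$ for every $C^1$ function $\psi$. Apply this identity to $a_k(\varphi)=\E[\varphi(\bar z)z_1\cdots z_k]$ in each of the first $m:=\min\{k,p+1\}$ coordinates. With independent copies $u_j$ of $u$, we get
\[
a_k(\varphi)=d^{-m}\,\E\big[\varphi^{(m)}(W)\,z_{m+1}\cdots z_k\big],
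\qquad
W:=\frac{u_1+\dots+u_m+z_{m+1}+\dots+z_d}{d}.
\]
For $k\le p$ this proves~\eqref{eq:coef}, because $\varphi^{(k)}$ is Lipschitz and $\E W^2\le1/d$. For $k>p$ it gives $|a_k(\varphi)|\lesssim d^{-p-1}$, uniformly in $k$.

Let $F$ be the part of $z\mapsto\varphi(\bar z)$ of degree greater than $p$. The matrix $\varphi(XX^\top/d)-\Phi D_\varphi\Phi^\top$ has entries $F(x^{(i)}\odot x^{(l)})$. By~\eqref{eq:coef}, each of its diagonal entries equals
\[
F(\mathbf 1)=\varphi(1)-\sum_{k\le p}\binom dk a_k(\varphi)=\varphi(1)-T_p\varphi(1)+O(d^{-1/2}).
\]
For the off-diagonal part, we have just seen that $\max_S|c_S(F)|\lesssim d^{-p-1}$. The Taylor remainder $R(z):=\varphi(\bar z)-T_p\varphi(\bar z)$ satisfies $|R(z)|\lesssim|\bar z|^{p+1}$. Since $T_p\varphi(\bar z)$ has degree at most $p$, we also have $F=R-R_{\le p}$. Applying~\eqref{eq:hyper} to $R_{\le p}$ and then to $\bar z$ gives
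\[
\norm{F}_{L_4}\le\norm{R}_{L_4}+3^{p/2}\norm{R}_{L_2}\lesssim\norm{\bar z}_{L_{4(p+1)}}^{p+1}\lesssim d^{-(p+1)/2}.
\]
By Lemma~\ref{lem:offdiag}, the off-diagonal part has expected norm $O(d^{\delta-1}+\sqrt{d^{\delta-1}\log d})=O(\eta_d)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Put $\nu:=r\mu(U)/d=\max_j\norm{U_{:,j}}_2^2\le1$. Given two links $h,\tilde h$, let $f,\tilde f$ be the functions $h(Ux),\tilde h(Ux)$ on $\cube$, and define the bilinear maps
\[
\mathcal M_q(h,\tilde h):=\E_{\tau_d}[\nabla f_q\nabla\tilde f_q^\top],
\qquad
\mathcal G_q(h,\tilde h):=U^\top\E_{\gamma_r}[\nabla h_q\nabla\tilde h_q^\top]\,U .
\]
By orthogonality of distinct degrees, $M_{\le p}-U^\top\Sigma_pU=\sum_{q=1}^{\min\{p,\ell\}}(\mathcal M_q-\mathcal G_q)(h,h)$. We evaluate both maps on the Hermite generating function
\[
e_s(z):=\exp(s^\top z-s^\top s/2)=\sum_{\alpha\in\mathbb N^r}\frac{s^\alpha}{\alpha!}\He_\alpha(z).
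\]

Let $s,t\in\mathbb C^r$ have norm at most $1/2$, let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1$, and put $w:=U^\top s$ and $v:=U^\top t$. These vectors have norm at most $1/2$ and entries of modulus at most $\sqrt\nu/2$. Moreover $w^\top w=s^\top s$ and $w^\top v=s^\top t$. On the cube,
\[
e_s(Ux)=A_s\prod_j(1+x_j\tanh w_j),
\qquad
A_s:=\prod_je^{-w_j^2/2}\cosh w_j=\exp\Big(\sum_jO(|w_j|^4)\Big)=1+O(\nu).
\]
Parseval's identity therefore gives, for all $i,j\in[d]$,
\begin{align*}
\sum_{q\ge1}\zeta^{q-1}\mathcal M_q(e_s,e_t)_{i,j}
&=A_sA_t\tanh w_i\,\tanh v_j\prod_{k\notin\{i,j\}}(1+\zeta\tanh w_k\tanh v_k)\\
&=w_iv_j\,e^{\zeta s^\top t}\,(1+O(\nu)).
\end{align*}
In the second line we used that $\tanh w_i=w_i(1+O(\nu))$, that the $k$th factor is $\exp(\zeta w_kv_k+O(\nu|w_kv_k|))$, and that the omitted terms $w_iv_i$ and $w_jv_j$ are $O(\nu)$.

On the Gaussian side, $\nabla(e_s)_q=s\,(e_s)_{q-1}$ and $\E_{\gamma_r}[(e_s)_k(e_t)_k]=(s^\top t)^k/k!$. Hence
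\[
\sum_{q\ge1}\zeta^{q-1}\mathcal G_q(e_s,e_t)=wv^\top e^{\zeta s^\top t}.
\]
The difference of the two series is entire in $(s,t,\zeta)$ and has Frobenius norm $O(\nu)$ on the region above. Its Taylor coefficient at $s^\alpha t^{\alpha'}\zeta^{q-1}$ is $(\mathcal M_q-\mathcal G_q)(\He_\alpha,\He_{\alpha'})/(\alpha!\,\alpha'!)$. By Cauchy's estimates, this coefficient has Frobenius norm at most $C_{r,\ell}\,\nu$ when $|\alpha|,|\alpha'|\le\ell$. Each Hermite coefficient of $h$ is at most $\norm{h}_{L_2(\gamma_r)}$ in modulus, so bilinearity bounds the first term of the lemma.

The second term is bounded in the same way, starting from $\E_{\gamma_r}[e_se_t]=e^{s^\top t}$ and
\[
\E_{\tau_d}[e_s(Ux)\,e_t(Ux)]=A_sA_t\prod_k(1+\tanh w_k\tanh v_k)=e^{s^\top t}(1+O(\nu)).
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By homogeneity we may assume $\norm{f^*}_{L_2}^2+\sigma^2=1$. By Hoeffding's inequality and a union bound, with high probability all off-diagonal entries of $XX^\top/d$ lie in any prescribed neighborhood of $0$. On that event, $K$ and the gradients $\nabla\hat f(x^{(i)})$ depend only on $g$ near $0$ and on the numbers $g(1)$ and $g'(1)$. We may therefore modify $g$ elsewhere and assume $g\in C^{p+2}(\R)$. In case (b) of Assumption~\ref{ass:ridge} we take $g=T_pg$. We treat case (a) first and return to (b) at the end.

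Write $a_k:=a_k(g)$, $a'_k:=a_k(g')$ and $D:=D_g$. Lemma~\ref{lem:split}, applied to $g$ and to $g'$, gives
\begin{align}
K+\lambda I&=\Phi D\Phi^\top+\rho I+\Delta, & \snorm{\Delta}&=\OP(\eta_d),\label{eq:K}\\
g'(XX^\top/d)&=\Phi D_{g'}\Phi^\top+H, & \snorm{H}&=\OP(1).\label{eq:Kprime}
\end{align}
By~\eqref{eq:coef} and Assumption~\ref{ass:reg}, we have $\lambda_{\min}(D)\gtrsim d^{-p}$. So by~\eqref{eq:iso}, with high probability every nonzero eigenvalue of $\Phi D\Phi^\top$ is $\gtrsim d^{\delta}$, and in particular exceeds $2|\rho|$. All eigenvalues of $\Phi D\Phi^\top+\rho I$ then have modulus at least $|\rho|$. Thus, with high probability, $K+\lambda I$ has an inverse of norm at most $2/|\rho|$. Since $\E\norm{y}_2^2=n$, we conclude that
\begin{equation}\label{eq:beta}
\norm{\beta}_2=\OP(\sqrt n).
\end{equation}

\paragraph{Step 1: the low-degree coefficients.}
Let $c:=(c_S(f^*))_{|S|\le p}$ and $\theta:=D\Phi^\top\beta$, and write $y=\Phi c+\xi$. By~\eqref{eq:K}, the equation $(K+\lambda I)\beta=y$ reads $\Phi(\theta-c)+\rho\beta=\xi-\Delta\beta$. Multiplying by $\Phi^\top/n$ and using $\Phi^\top\beta=D^{-1}\theta$, we obtain
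\begin{equation}\label{eq:key}
\Big(\frac{\Phi^\top\Phi}{n}+\frac{\rho D^{-1}}{n}\Big)(\theta-c)
=\frac{\Phi^\top\xi}{n}-\frac{\Phi^\top\Delta\beta}{n}-\frac{\rho D^{-1}c}{n}.
\end{equation}
We have $\snorm{\rho D^{-1}/n}\lesssim d^{-\delta}$. This bounds the last term, since $\norm{c}_2\le1$. Together with~\eqref{eq:iso}, it also shows that the matrix on the left is $\succeq I/2$ with high probability. The middle term is $\OP(\eta_d)$ by~\eqref{eq:iso}, \eqref{eq:K} and~\eqref{eq:beta}.

For the first term, note that $\xi_i=(f^*-f^*_{\le p})(x^{(i)})+\varepsilon_i$. For each $|S|\le p$, the variables $\phi_S(x^{(i)})\xi_i$ are thus i.i.d.\ and centered, with variance at most one. Hence $\E\norm{\Phi^\top\xi/n}_2^2\lesssim d^p/n\lesssim d^{-\delta}$. Altogether,
\begin{equation}\label{eq:theta}
\norm{\theta-c}_2=\OP(\eta_d),\qquad\norm{\theta}_2=\OP(1).
\end{equation}

\paragraph{Step 2: the gradients.}
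Let $G$ and $G^*$ be the $n\times d$ matrices with rows $\nabla\hat f(x^{(i)})$ and $\nabla f^*_{\le p}(x^{(i)})$. Then $G^*=\Phi B$, where the $j$th column of $B$ lists the Fourier--Walsh coefficients of $\partial_jf^*_{\le p}$. Explicitly, $B_{J,j}=c_{J\cup\{j\}}$ if $j\notin J$ and $|J|<p$, and $B_{J,j}=0$ otherwise. Differentiating $\hat f$ and using~\eqref{eq:Kprime} gives
\begin{equation}\label{eq:G}
G=\tfrac1d\,g'(XX^\top/d)\,\Diag(\beta)X=\Phi\widehat B+\tfrac1d\,H\,\Diag(\beta)X,
\qquad
\widehat B:=\tfrac1d\,D_{g'}\Phi^\top\Diag(\beta)X .
\end{equation}
Since $\norm{\Diag(\beta)X}_F=\sqrt d\,\norm{\beta}_2$, the term containing $H$ has Frobenius norm $\OP(\sqrt{n/d})$.

It remains to compare $\widehat B$ with $B$. Put $b_S:=\sum_i\beta_i\phi_S(x^{(i)})$, so that $\theta_S=a_{|S|}b_S$ for $|S|\le p$. On the cube we have $x_j\phi_J(x)=\phi_S(x)$, where $S$ is the symmetric difference of $J$ and $\{j\}$. Therefore
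\[
\widehat B_{J,j}=a'_{|J|}\,b_S/d .
\]
Write $k:=|S|$. We split $\norm{\widehat B-B}_F^2$ into three sums and use~\eqref{eq:coef} in each.
\begin{itemize}
\item \emph{Entries with $j\notin J$ and $|J|<p$.} Here $\widehat B_{J,j}=\frac{a'_{k-1}}{d\,a_k}\theta_S=(1+O(d^{-1/2}))\,\theta_S$ and $B_{J,j}=c_S$. Each $S$ arises at most $p$ times, so the sum is $\lesssim\norm{\theta-c}_2^2+d^{-1}\norm{\theta}_2^2$.
\item \emph{Entries with $j\in J$.} Here $\widehat B_{J,j}=\frac{a'_{k+1}}{d\,a_k}\theta_S=O(d^{-2})\,\theta_S$ and $B_{J,j}=0$. Each $S$ arises at most $d$ times, so the sum is $\lesssim d^{-3}\norm{\theta}_2^2$.
\item \emph{Entries with $j\notin J$ and $|J|=p$.} Here $\widehat B_{J,j}=O(d^{-p-1})\,b_S$ and $B_{J,j}=0$. Each $S$ has size $p+1$ and arises $p+1$ times. By~\eqref{eq:iso} and~\eqref{eq:beta}, the sum is $\lesssim d^{-2p-2}\norm{\Psi^\top\beta}_2^2=\OP(d^{\delta-1}\log d)$.
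\end{itemize}
In view of~\eqref{eq:theta}, we get $\norm{\widehat B-B}_F=\OP(\eta_d)$. Now~\eqref{eq:iso} and~\eqref{eq:G} yield $\norm{G-G^*}_F=\OP(\eta_d\sqrt n)$, which is~\eqref{eq:grad}.

\paragraph{Step 3: the outer products.}
By Parseval's identity, $M_{\le p}=B^\top B$. Moreover $\norm{B}_F^2=\sum_{|S|\le p}|S|c_S^2\le p$, so $\norm{G^*}_F$ and $\norm{G}_F$ are $\OP(\sqrt n)$. Since $\widehat M=G^\top G/n$, we can write
\[
\widehat M-M_{\le p}
=\frac{(G-G^*)^\top G}{n}+\frac{(G^*)^\top(G-G^*)}{n}+B^\top\Big(\frac{\Phi^\top\Phi}{n}-I\Big)B .
\]
By Step~2, \eqref{eq:iso} and the inequality $\norm{P^\top Q}_*\le\norm{P}_F\norm{Q}_F$, each term has nuclear norm $\OP(\eta_d)$. This proves~\eqref{eq:main} in case (a).

In case (b), the profile $g$ is a polynomial of degree $p$, so $\Delta=0$, $H=0$ and $a'_p=0$. The matrix $K+\lambda I=\Phi D\Phi^\top+\lambda I$ is positive definite for large $d$. The bound~\eqref{eq:beta} was used only for terms containing $\Delta$, $H$ or $a'_p$, so Steps~1--3 hold without it.\qed

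\section{Proof of Proposition~\ref{prop:psd}}\label{app:psd}

The coefficients $a_k(g)$ are the eigenvalues of the kernel operator on $L_2(\tau_d)$, so they are nonnegative. Consequently $|g(\bar z)|\le g(1)$ and $|F(z)|\le F(\mathbf 1)$ on $\cube$, where $F$ is the part of $g(\bar z)$ of degree greater than $p$.

By the first bound and Hoeffding's inequality, smoothing $g$ away from $0$ changes each $a_k(g)$ by an exponentially small amount. Hence~\eqref{eq:coef} holds for $g$. Expanding the power shows that $\bar z^k=k!\,d^{-k}\sum_{|S|=k}\phi_S(z)+O(1/d)$ for $k\le p$. It follows that
\[
F(z)=g(\bar z)-T_pg(\bar z)+O(d^{-1/2})\qquad\text{uniformly on }\cube .
\]
Every rational $t\in[-1,1]$ is a value of $\bar z$ for infinitely many $d$. The second bound therefore gives
\[
|g(t)-T_pg(t)|\le g(1)-T_pg(1)\qquad\text{for all rational }t\in[-1,1].
\]
If the right-hand side is positive, then (a) holds because $\lambda\ge0$. Otherwise $g-T_pg$ vanishes at all these points. By Assumption~\ref{ass:reg}, it then vanishes near $0$ and has zero value and derivative at $1$. Condition~\eqref{eq:their} reduces to $\lambda>0$, so (b) holds.\qed

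\section{Proof of Corollary~\ref{cor:subspace}}\label{app:subspace}

Put $E:=\widehat M-U^\top\Sigma_pU$. Since $\mu(U)=o(d)$, Lemma~\ref{lem:gauss} gives $\norm{h}_{L_2(\gamma_r)}^2\le2\norm{f^*}_{L_2}^2$ for large $d$. The same lemma and Theorem~\ref{thm:main} then yield
\[
\snorm{E}=\OP\big((\eta_d+\mu(U)/d)(\norm{f^*}_{L_2}^2+\sigma^2)\big).
\]
We finish with the argument of Davis and Kahan~\cite{dk}. The matrix $\Lambda:=\widehat U\widehat M\widehat U^\top$ satisfies $\Lambda\widehat U=\widehat U\widehat M$, and $\Lambda\succeq(\kappa-\snorm{E})I$ by Weyl's inequality. Since $UU_\perp^\top=0$, we have $\Lambda\widehat UU_\perp^\top=\widehat UEU_\perp^\top$, and hence
\[
(\kappa-\snorm{E})\,\snorm{\widehat UU_\perp^\top}\le\snorm{E}.
\]
As $\snorm{\widehat UU_\perp^\top}\le1$, it follows that $\snorm{\sin_\Theta(\widehat U,U)}\le2\snorm{E}/\kappa$.\qed

\end{document}
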